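# The unconstrained Parisi formula and the stability of spin-glass states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the Parisi functional of an Ising mixed $p$-spin model over all order-parameter functions with values in $[0,1]$, monotone or not. Suppose that this lowers the minimum. We prove that every state within a small extensive relative entropy of the Gibbs state then moves a macroscopic distance when the couplings are perturbed with variance of order $1/N$. The result holds at all temperatures and fields for convex mixtures, in particular even ones, and for all mixtures in the zero-field paramagnetic phase. In that phase it excludes stable sampling at every temperature below the conjectured dynamical one. If the minimum is not lowered and one further condition holds, stable approximations of the Gibbs state exist.

---

The free energy of the Sherrington–Kirkpatrick (SK) model [1] and of its $p$-spin extensions is given by the Parisi formula [2–5], an extremum over nondecreasing order-parameter functions. Janiš [6] recast the SK formula in terms of stationarity equations holding on a whole interval of overlaps, and derived marginal stability from them. No monotonicity constraint enters these equations. He also pointed to models in which a discrete solution competes with the continuous one. This raises the question of which property of the spin system depends on whether free variation gives the true free energy.

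At zero temperature, dropping monotonicity gives the energy reached by message passing, provided the infimum is attained [7]. For even mixtures Lipschitz algorithms do no better [8]. Less is known at positive temperature. El Alaoui, Montanari and Sellke [9] proved that stable algorithms cannot sample the zero-field Gibbs state if it breaks replica symmetry or is shattered. Shattering is expected to begin at an explicit dynamical temperature. It has been proved for pure models with large $p$ [10–12], while hardness all the way to the dynamical temperature has remained a conjecture [9,13]. The first obstruction of [9] concerns the Gibbs state itself, and does not separate continuous from discrete symmetry breaking.

In this Letter we obtain the conjectured threshold in the paramagnetic phase, and, for convex mixtures, an obstruction inside the glass phase, from a single criterion: the failure of free variation. The obstruction applies to all states near the Gibbs state in relative entropy. The proof rests on bounds for the Franz–Parisi potential [14] that hold outside an exponentially small part of the Gibbs state, also when replica symmetry is broken. This potential was used for the replica-symmetric phase in [10,15].

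We consider $\sigma\in\{\pm1\}^N$, independent standard Gaussian couplings $g$, and
$$H(x)=\sum_{p\ge2}c_pN^{(1-p)/2}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad \mathcal H(x)=H(x)+h\sum_ix_i .$$
The mixture $\xi(t)=\sum_pc_p^2t^p$ is a nonzero polynomial and absorbs the temperature. The Gibbs state is $\mu_g(\sigma)=e^{\mathcal H(\sigma)}/Z$. We write $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. The entropy of a spin with mean $m$ is $S(m)$. With overwhelming probability, $|H|/N$, $\|\nabla H\|$ and the operator norm of $\nabla^2H$ are bounded on $\{\|x\|\le2\}$. We use this standard fact without comment.

As in [6], the evolution parameter is the variance of the local field. Put $A=\xi'(1)$, and let $t:[0,A]\to[0,1]$ be the inverse of $\xi'$. For measurable $\gamma:[0,A]\to[0,1]$ define
$$\partial_au+\tfrac12\left(u_{xx}+\gamma u_x^2\right)=0,\quad u(A,x)=\ln2\cosh x,\qquad \mathcal P(\gamma)=u(0,h)-\tfrac12\int_0^A\gamma t\,da. \tag{1}$$
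Then $N^{-1}\ln Z$ converges, in probability and in mean, to the minimum $F$ of $\mathcal P$ over nondecreasing functions [4,5]. With this sign convention the maxima of [6] become minima. Free variation gives
$$F_*=\inf\{\mathcal P(\zeta):\ \zeta:[0,A]\to[0,1]\text{ measurable}\}\le F .$$

From now on $\gamma$ is the unique nondecreasing minimizer [16]. It is the distribution function of the Parisi measure, whose support has extreme points $a_0\le a_1$. With a Brownian motion $W$, let
$$dX_a=\gamma u_x(a,X_a)\,da+dW_a,\quad X_0=h,$$
$$M_a=u_x(a,X_a),\qquad\Gamma(a)=\mathbb EM_a^2,\qquad D=\Gamma-t .$$
For the SK model, the stationarity equations of [6] read $D=0$ on $[a_0,a_1]$.

A *state* is any measurable family $\nu_g$ of probability measures on $\{\pm1\}^N$. Let $d(\nu,\nu')$ be the minimum of $\mathbb E\|\sigma-\sigma'\|$ over couplings of $\nu$ and $\nu'$. Let $\mathrm{KL}$ denote relative entropy. We perturb the disorder by $g_s=e^{-s}g+\sqrt{1-e^{-2s}}\,g'$, where $g'$ is an independent copy of $g$.

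**Theorem 1.** *Assume either that $\xi$ is convex on $[-1,1]$, or that $h=0$ and $\gamma\equiv1$ (the paramagnetic case). If $F_*<F$, there are $c,C,N_0>0$, depending only on $\xi$ and $h$, such that every state satisfies*
$$\frac1N\,\mathbb E\,\mathrm{KL}(\nu_g\,|\,\mu_g)+\mathbb E\,d(\nu_g,\nu_{g_s})\ \ge\ c \tag{2}$$
*for all $N\ge N_0$ and $C/N\le s\le c$.*

Consider a randomized algorithm $\mathcal A(g,\omega)\in\mathbb R^N$ with $\mathbb E\|\mathcal A(g,\omega)-\mathcal A(g_s,\omega)\|<c/4$ for one such $s$. By (2) and the triangle inequality, its output law has mean distance at least $c/4$ from every state with $\mathbb E\,\mathrm{KL}\le cN/4$. This covers the stable algorithms of [9]. Take $s=C/N$ and use $\mathbb E|f(g)-f(g_s)|^2\le2s\,\mathbb E|\nabla f|^2$. The conclusion then also covers, for small $c'>0$, maps with Euclidean Lipschitz constant at most $c'\sqrt N$, and polynomials of degree at most $c'N$ with $\mathbb E\|\mathcal A\|^2\le2$.

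Broken replica symmetry alone does not imply (2), as the following complement shows. We continue $X$ and $M=\tanh X$ beyond $A$ with $\gamma=t=1$.

**Theorem 2.** *For any $\xi$ and $h$, suppose that $F_*=F$ and that $a-\xi'(\Gamma(a))$ is nondecreasing on $[a_1,\infty)$. For every $\varepsilon>0$ there is $L$ such that, for large $N$, some state has $\mathbb E\,\mathrm{KL}(\nu_g|\mu_g)\le\varepsilon N$ and $\mathbb E\,d(\nu_g,\nu_{g_s})\le Ls^{1/4}$ for all $s>0$. The hypotheses hold for the zero-field SK model at every positive temperature.*

We first make the condition $F_*<F$ explicit. The spatial derivatives of $u$ are bounded, and $|u_x|\le1$. By Itô's formula $M$ is a martingale, and along $X$
$$\Gamma'=\mathbb Eu_{xx}^2,\qquad(\mathbb Eu_{xx})'=-\gamma\Gamma',\qquad(\mathbb Eu)'=\tfrac12\gamma\Gamma. \tag{3}$$
Suppose we add $\lambda\chi$ to $\gamma$ on $[0,a]$ and a smooth bounded $\lambda\phi$ to $u(a,\cdot)$. Subtracting the two equations shows that $u(0,h)$ changes by
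$$\lambda\Big[\mathbb E\phi(X_a)+\tfrac12\int_0^a\chi\Gamma\Big]+o(\lambda). \tag{4}$$

We also use the control argument of [16], which needs no monotonicity. Let $u^\zeta$ solve (1) with coefficient $\zeta$, and let $Y$ be known at time $a$. Apply Itô's formula to $u^\zeta$ along $Y+W_b-W_a+\int_a^b\zeta M$, and use $\ln2\cosh y\ge yM_A+S(M_A)$. This gives
$$\mathbb E[u^\zeta(a,Y)-YM_a]\ge\mathbb E[M_A(W_A-W_a)+S(M_A)]+\tfrac12\int_a^A\zeta\Gamma, \tag{5}$$
with equality for $\zeta=\gamma$ and $Y=X_a$.

The central function of this Letter is
$$\psi(a)=F+\tfrac12\int_0^a\gamma D .$$
Every point in the support of the Parisi measure minimizes $a\mapsto\int_a^AD$ and satisfies $D=0$ [17]. Since $\gamma$ is constant on gaps of the support, $\psi\le F$, with equality on the support.

**Lemma.** *The following are equivalent: (i) $F_*=F$; (ii) $\psi$ is nonincreasing; (iii) $D\ge0$ on $[0,a_0]$, $D=0$ on $[a_0,a_1]$, and $D\le0$ on $[a_1,A]$.*

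*Proof.* If $\gamma D>0$ on a set of positive measure, lowering $\gamma$ there lowers $\mathcal P$, by (4). Thus (i) implies (ii).

Under (ii), the equality $\psi(0)=\psi(a_1)$ gives the last two parts of (iii). On $[0,a_0]$ the function $D$ is convex, because $\Gamma''=\mathbb Eu_{xxx}^2$ there and $t$ is concave. If $D(b)<0$ for some $b<a_0$, then $D<0$ on $[b,a_0)$. This contradicts $\int_b^{a_0}D\ge0$.

Finally, (5) at $a=0$ gives $\mathcal P(\zeta)\ge F+\frac12\int(\zeta-\gamma)D$. Under (iii) the integrand is nonnegative. ∎

For example, let $h=0$ and $\xi=\beta^2\xi_0$. In the paramagnetic phase $\Gamma$ equals $\Gamma_0(a)=\mathbb E\tanh^2(a+W_a)$. The conjectured dynamical threshold is
$$\beta_{\rm dyn}=\inf\{\beta:\ \Gamma_0(\beta^2\xi_0'(q))>q\text{ for some }q\in(0,1)\}.$$
By the Lemma, Theorem 1 applies to every mixture at every paramagnetic $\beta>\beta_{\rm dyn}$. For pure models with even $p\ge4$ it applies at all $\beta>\beta_{\rm dyn}$. Indeed, $D<0$ just to the right of $0$ in these models, so (iii) fails whenever $a_1>0$. For convex $\xi$ and any field, it also applies whenever $D$ fails to vanish somewhere in a gap of the Parisi measure.

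We now assume the hypotheses of Theorem 1. Choose $a_-$ such that $\psi(a_-)<\max_{[a_-,A]}\psi$, and let $a_+$ be the largest maximizer on $[a_-,A]$. Put $q_\pm=t(a_\pm)$. Since $\psi\le F=\psi(a_1)$ and $D(A)<0$, we have $\gamma(a_-)>0$ and $a_1\le a_+<A$. Maximality gives
$$\Gamma(a_+)=q_+,\qquad\xi''(q_+)\Gamma'(a_+)\le1,\qquad\int_{a_+}^aD\le0\quad(a_+\le a\le A). \tag{6}$$

Let $Z^g(\sigma,I)$ be the sum of $e^{\mathcal H(\rho)}$ over configurations with $\langle\rho,\sigma\rangle\in I$, for couplings $g$. For an attainable overlap $r$ and $\kappa\in[0,1]$, the Franz–Parisi potential with perturbed couplings is
$$\ell_\kappa(g,\sigma,r)=N^{-1}\mathbb E_{g'}\ln Z^{\kappa g+\sqrt{1-\kappa^2}g'}(\sigma,\{r\}).$$
With an independent Brownian motion $W'$, we compare it with
$$\psi_\kappa(a)=\mathbb E\,u\big(a,\,h+\kappa(X_a-h)+\sqrt{1-\kappa^2}\,W'_a\big)-\kappa\int_0^a\gamma t-\tfrac12\int_a^A\gamma t .$$
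By (3), $\psi_1=\psi$.

**Proposition.** *Under the hypotheses of Theorem 1, for each $\eta>0$ there is $c_1>0$ with the following property. With probability tending to one, all $\sigma$ outside a set of $\mu_g$-mass at most $e^{-c_1N}$ satisfy*
$$\ell_\kappa(g,\sigma,r)\le\psi_\kappa(\xi'(r))+\eta\qquad\text{for all }r\ge q_-,\ \kappa\in[0,1], \tag{7}$$
$$N^{-1}\ln Z^g(\sigma,[q_+-\eta,q_++\eta])\ge\psi(a_+)-\eta. \tag{8}$$

We derive Theorem 1 before proving these bounds. The argument is of overlap-gap type [18], and the use of reversibility follows Huang and Sellke [19].

*Proof of Theorem 1.* Gaussian integration by parts in $W'$ shows that $\partial_\kappa\psi_\kappa(a)$ is jointly continuous. By (3),
$$\partial_\kappa\psi_\kappa(a)\big|_{\kappa=1}=\mathbb E[M_a(X_a-h)]-a\,\mathbb Eu_{xx}(a,X_a)-\int_0^a\gamma t=\int_0^a\gamma\,(bD)'\,db+\int_0^a\gamma\,b\,t'\,db .$$
Let $a$ maximize $\psi$ on $[a_-,A]$. Then $D$ vanishes at $a$ and on the support of $d\gamma$. The first integral on the right is therefore zero, and the second is positive. Perturbing the couplings thus strictly lowers the maximum.

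Choose $\theta>0$ such that $q_-+2\theta<q_+$ and $\psi\circ\xi'<\psi(a_+)$ on $I=[q_-,q_-+\theta]$. By compactness there are $s_0>0$ and $\eta\in(0,\theta)$ such that
$$\psi_{e^{-v}}(\xi'(r))\le\psi(a_+)-4\eta\quad\text{if }r\in I,\ 0\le v\le s_0,\quad\text{or if }r\ge q_-,\ \tfrac{s_0}2\le v\le s_0. \tag{9}$$
Call $(g,\sigma)$ typical if (7) and (8) hold with this $\eta$.

Suppose that (2) fails. We build a stationary Markov chain $(g^j,\sigma^j)$ with $\sigma^0\sim\nu_{g^0}$. At each step we perturb the disorder by $s$. We then draw $\sigma^{j+1}$, given $\sigma^j$, from an optimal coupling of $\nu_{g^j}$ and $\nu_{g^{j+1}}$. We choose these couplings measurably and symmetrically, which makes the chain reversible. Given all the $g^i$, the law of $\sigma^j$ is $\nu_{g^j}$. Hence $g^0$ is independent of $\sigma^j$ given $g^j$.

Call a step successful if both of its ends are typical and $\|\sigma^{j+1}-\sigma^j\|\le\theta$. We use the inequality $\nu(E)\ln(1/\mu(E))\le\mathrm{KL}(\nu|\mu)+\ln2$, the Proposition and Markov's inequality. They show that a step fails with probability at most $2c/c_1+c/\theta+o(1)$. This is below $1/2$ for small $c$ and large $N$.

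Take also $c\le s_0/4$, and choose an even $n$ with $ns\in[s_0/2,s_0]$. The transition operator $K$ restricted to successful steps is self-adjoint. By Jensen's inequality for its spectral measure, all $n$ steps succeed with probability
$$(1,K^n1)\ge(1,K1)^n\ge2^{-s_0N/C}.$$

Now apply Gaussian concentration to $g^0$ given $(g^j,\sigma^j)$. For each $j$ and $r$, the bound
$$N^{-1}\ln Z^{g^0}(\sigma^j,\{r\})\le\ell_{e^{-js}}(g^j,\sigma^j,r)+\eta \tag{10}$$
fails with probability at most $e^{-N\eta^2/2\xi(1)}$. For large $C$ and $N$ there is therefore a realization in which all steps succeed and all the bounds (10) hold.

In this realization, take any $\rho$ with $|\langle\rho,\sigma^0\rangle-q_+|\le\eta$. Its overlap with $\sigma^j$ changes by at most $\theta$ per step. So this overlap either visits $I$ or is at least $q_-$ at $j=n$. By (7), (9) and (10), all such $\rho$ together have weight at most $(n+2)(N+1)e^{N(\psi(a_+)-2\eta)}$ under $g^0$. This contradicts (8). ∎

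We next establish the upper bound. We adapt Guerra's interpolation [3,4] to two replicas, the second of which carries a small exponent $\delta$.

*Proof of (7).* Put $a=\xi'(r)$, and let $H^\kappa$ be the Hamiltonian with the perturbed couplings. For convex $\xi$ and fixed $0<\delta<\gamma(a_-)/2$ we show that, uniformly in $r\ge q_-$ and $\kappa$,
$$N^{-1}\mathbb E\ln\sum_\sigma e^{\mathcal H(\sigma)+\delta N\ell_\kappa(g,\sigma,r)}\le F+\delta\psi_\kappa(a)+C_1\delta^2+o(1), \tag{11}$$
where $C_1$ does not depend on $\delta$.

Both $\mathcal P$ and $\psi_\kappa$ are continuous in $\gamma\in L^1$, uniformly in $a$ and $\kappa$. At a cost $\delta^2$ we may thus replace $\gamma$ by a step function with values $0<\zeta_1<\dots<\zeta_k<1$ that exceeds $\delta$ on $[a_-,A]$.

We recall the basic property of the corresponding Ruelle cascade [5, Ch. 2]. Its leaves $\alpha$ carry unnormalized weights $w_\alpha$, and Brownian paths that agree up to their branching time. For a function $f$ of the path with at most linear growth, $\sum_\alpha w_\alpha e^{f}$ has the law of $e^{f_0}\sum_\alpha w_\alpha$. Here $f_k=f$ and $f_{l-1}=\zeta_l^{-1}\ln\mathbb E_le^{\zeta_lf_l}$, where $\mathbb E_l$ averages over the $l$th piece of the path. The total weight has an integrable logarithm and finite positive moments of order below $\zeta_1$.

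Take an outer cascade $w_\alpha$ on $[0,A]$. For each pair $(\alpha,\sigma)$ take an independent inner cascade $v_{\alpha\sigma\beta}$ for $\gamma$ restricted to $[a,A]$. Independently at each site, let $z,\tilde z$ be independent Brownian paths on the outer tree. Let $z^{\rm in}$ be the Brownian increment over $[a,A]$ on the inner tree. Set
$$z^{(1)}=z(A),\qquad z^{(2)}=\kappa z(a)+\sqrt{1-\kappa^2}\,\tilde z(a)+z^{\rm in}.$$
Define independent scalars $y^{(1)},y^{(2)}$ in the same way, with variance $t(b)\,db$ in place of $db$. For $J=(\alpha,\sigma,\beta,\rho)$ with $\langle\sigma,\rho\rangle=r$, put
$$U_J=H(\sigma)+\delta H^\kappa(\rho)+\sqrt N\,(y^{(1)}+\delta y^{(2)}),\qquad V_J=\sum_i\big(\sigma_iz_i^{(1)}+\delta\rho_iz_i^{(2)}\big).$$

The difference $N^{-1}\mathbb E(U_JU_{J'}-V_JV_{J'})$ is a sum of four terms, with coefficients $1,\kappa\delta,\kappa\delta,\delta^2$, each of the form
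$$\xi(R)-\xi(t(b))-b\,(R-t(b)).$$
Here $R$ is one of the four overlaps, and $b$ is the time up to which the corresponding fields are correlated. These terms are nonnegative by convexity. They vanish for $J=J'$, where $(R,b)$ is $(1,A)$ or $(r,a)$.

Since $\delta\le1$, the function
$$\Phi(U)=\ln\sum_{\alpha,\sigma}w_\alpha e^{h\sum_i\sigma_i}\Big(\sum_{\beta,\rho}v_{\alpha\sigma\beta}\,e^{h\sum_i\rho_i+U_J/\delta}\Big)^{\delta}$$
has nonpositive mixed second derivatives. Gaussian interpolation therefore gives $\mathbb E\Phi(U)\le\mathbb E\Phi(V)$.

In $\Phi(V)$ we drop the constraint on $\rho$, which increases it. On both sides we then evaluate the inner cascades. Their total weights, raised to the power $\delta$, contribute $O(1)$ by Jensen's inequality, because $\delta$ is below all inner exponents. Evaluating the outer cascade, we obtain
$$N^{-1}\mathbb E\ln\sum_\sigma e^{\mathcal H(\sigma)}Z^{\kappa g+\sqrt{1-\kappa^2}g'}(\sigma,\{r\})^\delta\le G(\delta)-\tfrac12\int_0^A\gamma t-\kappa\delta\int_0^a\gamma t-\tfrac\delta2\int_a^A\gamma t+O(N^{-1}).$$
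Here $G(\delta)$ is the value $f_0$ for the single-site function
$$f=\ln2\cosh(h+z(A))+\delta\,u\big(a,h+\kappa z(a)+\sqrt{1-\kappa^2}\,\tilde z(a)\big).$$

We have $G(0)=u(0,h)$. By Girsanov's theorem, the paths $z,\tilde z$ of a leaf chosen with probability proportional to $w_\alpha e^f$ are Brownian motions with drifts bounded by $2$. At $\delta=0$ they have the law of $(X-h,W')$. Thus $G'(0)$ is the expectation in the definition of $\psi_\kappa$. The second derivative is a mean variance of $u$ under the tilted weights, and is uniformly bounded. Jensen's inequality in $g'$ now gives (11).

Gaussian concentration in $g$ and Markov's inequality bound the $\mu_g$-mass of $\{\ell_\kappa>\psi_\kappa+\eta/2\}$ by $e^{-N(\delta\eta/2-2C_1\delta^2)}$, with exponentially small failure probability. Choose $\delta$ small. Take a union bound over $r$ and over a fine finite grid of $\kappa$. This suffices, since $\ell_\kappa$ and $\psi_\kappa$ are equicontinuous in $\kappa$.

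In the paramagnetic case no convexity is needed, and $\mathbb EZ=e^{NF}$. Weighting the law of $g$ by $e^{H(\sigma)}$ adds $\kappa\xi(r)$ to $\ell_\kappa$. Under the unweighted law, replace the overlap constraint by the field $\kappa a\sigma$. Apply the Parisi formula in this field with the trial function $\mathbf 1_{[a,A]}$. The weighted mean of $\ell_\kappa$ is then at most
$$\kappa\xi(r)-\kappa ar+\mathbb E\ln2\cosh(\kappa a+W_a)+\tfrac12\int_a^A(1-t)+o(1)=\psi_\kappa(a)+o(1).$$
The error is uniform, because the free energy is Lipschitz in the field. By concentration, configurations with $\ell_\kappa>\psi_\kappa+\eta/2$ carry an exponentially small part of $\mathbb EZ$. Markov's inequality and the same union bound finish the proof. ∎

For the lower bound we must find a metastable state near all but exponentially few equilibrium configurations. Define the Thouless–Anderson–Palmer (TAP) functional on $[-1,1]^N$ by
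$$T(x)=\frac{\mathcal H(x)}N+\frac1N\sum_iS(x_i)+\Omega(\|x\|^2),\qquad\Omega(q)=\tfrac12\int_{\xi'(q)}^A(1-t).$$
Distances between empirical laws are quadratic Wasserstein distances. We need two known results, both valid for all mixtures.

The first is the generalized TAP formula [20, Theorem 1]. Let $B_n(x,\epsilon)$ be the set of $n$-tuples of configurations for which all $\langle\rho^i,x\rangle$ and all $\langle\rho^i,\rho^j\rangle$, $i\ne j$, lie within $\epsilon$ of $\|x\|^2$. Fix any accuracy. For small $\epsilon$ and large $n$, with probability tending to one and for all $x$ simultaneously,
$$\frac1{nN}\ln\sum_{B_n(x,\epsilon)}e^{\sum_j[H(\rho^j)-H(x)]}\ \approx\ \inf_\zeta\Big\{\frac1N\sum_i\inf_y[u^\zeta(a,y)-yx_i]-\tfrac12\int_a^A\zeta t\Big\} \tag{12}$$
to that accuracy. Here $a=\xi'(\|x\|^2)$, and $\zeta$ is nondecreasing with values in $[0,1]$. The right side is continuous in the empirical law of $x$. The choice $\zeta\equiv1$ gives the last two terms of $T(x)$.

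The second is state evolution [7, Proposition 3.1]. Let the sites carry i.i.d. square-integrable marks, independent of $g$. Let $x^l$ be a coordinatewise Lipschitz function of the marks and of the earlier fields $z^j$. The field of $x^l$ is
$$z^l=\nabla H(x^l)-\sum_{j<l}\xi''(\mathbb Ex^lx^j)\,\mathbb E[\partial x^l/\partial z^j]\,x^j .$$
The joint empirical law converges in probability, and the expectations refer to the limit. In it the $z^l$ are centered Gaussian, independent of the marks, with $\mathbb Ez^lz^j=\xi'(\mathbb Ex^lx^j)$. Vector marks reduce to the scalar marks of [7] by rounding to finitely many values.

Any such iterate $x$ has energy
$$H(x)/N\to\sum_j\mathbb E[\partial x/\partial z^j]\;\xi'(\mathbb Exx^j). \tag{13}$$
To see this, take $\lambda x$ as the next iterate. Integration by parts gives the limit $\sum_j\mathbb E[\partial x/\partial z^j]\,\frac d{d\lambda}[\lambda\xi'(\lambda\mathbb Exx^j)]$ for $\langle\nabla H(\lambda x),x\rangle$. Integrating over $\lambda\in[0,1]$ gives (13).

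*Proof of (8).* Call $\sigma$ *$\eta$-covered* if there is $x\in[-1,1]^N$ whose empirical law is within $\eta$ of the law of $M_{a_+}$ and which satisfies
$$|\langle x,\sigma\rangle-q_+|\le\eta,\qquad T(x)\ge\psi(a_+)-\eta .$$

*Step 1: covered configurations satisfy (8).* Evaluate the braces in (12) at the law of $M_{a_+}$. By (5) they are at least
$$\mathbb ES(M_{a_+})+\Omega(q_+)-\tfrac12\int_{a_+}^A(1-\zeta)D .$$
The last integral is nonpositive by (6), since $1-\zeta$ is nonnegative and nonincreasing. Hence $\zeta\equiv1$ is optimal.

Let $\sigma$ be $\eta'$-covered by $x$, with $\eta'$ small compared with $\eta$. Any $k$ members of a tuple in $B_n(x,\epsilon)$ have a mean within $(2/k+3\epsilon)^{1/2}$ of $x$. For small $\epsilon$ and large $n$ this has two consequences. First, (12) gives
$$\sum_{B_n(x,\epsilon)}e^{\sum_j\mathcal H(\rho^j)}\ge e^{nN(\psi(a_+)-\eta/2)}.$$
Second, all but at most $k_0=k_0(\eta)$ members of each tuple have overlap with $\sigma$ in $[q_+-\eta,q_++\eta]$. The same sum is thus at most $2^nZ^{k_0}Z^g(\sigma,[q_+-\eta,q_++\eta])^{n-k_0}$. Taking $n$ large gives (8).

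It remains to prove that, for every $\eta$, the configurations that are not $2\eta$-covered have exponentially small mass with probability tending to one.

*Step 2: a first-moment estimate.* Fix $a\in[a_1,a_+]$ with $D(a)=0$, and put $q=t(a)$ and $\Delta=a_+-a$. We define a reference law as follows. Let $m=\tanh X_a$. Given $X_a$, take $k$ independent pairs $(\sigma^j,x^j)$. In each, $\sigma^j=\pm1$ has mean $m$, and
$$x^j=\tanh(X_a+\Delta\sigma^j+\sqrt\Delta\,\mathsf n_j)$$
with an independent standard normal $\mathsf n_j$. Since $\gamma=1$ above $a$, the pair $(m,x^j)$ has the law of $(M_a,M_{a_+})$. Moreover, $\mathbb E[x^j|X_a]=m$ and $\mathbb E\sigma^jx^j=\mathbb E(x^j)^2=q_+$.

For a deterministic vector $m\in[-1,1]^N$ set
$$H_m(x)=H(x)-H(m)-\nabla H(m)\cdot(x-m).$$
Call $(\sigma^1,\dots,\sigma^k)$ regular if its joint empirical law with $m$ is within $\epsilon$ of the reference law. For a regular tuple, let $Y$ be the maximum of $(kN)^{-1}\sum_jH_m(x^j)$ over $x^j\in[-1,1]^N$ for which the full joint law is within $2\epsilon$ of the reference law. Put $y=\int_a^{a_+}(1-t)$. We claim that, for $k\epsilon$ small enough in terms of $\eta$ and for large $N$,
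$$\mathbb E\sum_{\rm regular}\mathbf 1\{Y<y-\eta\}\,e^{\sum_jH_m(\sigma^j)}\le e^{kN[\mathbb ES(M_a)+\Omega(q)-c_2\eta^2]}, \tag{14}$$
uniformly in $m$, with $c_2>0$ depending only on $\xi$.

If $\langle x,m\rangle=\langle x',m\rangle=\|m\|^2=q$ and $R=\langle x,x'\rangle$, then
$$N^{-1}\mathbb EH_m(x)H_m(x')=\xi(R)-\xi(q)-a(R-q).$$
Errors of order $\epsilon$ in the overlaps change this by $O(\epsilon)$. We draw three conclusions.

- Each exponential in (14) has mean $e^{kN[\Omega(q)+O(k\epsilon)]}$.
- Weighting the law of $g$ by this exponential adds $\int_a^{a_+}(q_+-t)+O(k\epsilon)$ to $Y$.
- As a function of $g$, $Y$ has Lipschitz constant $O((kN)^{-1/2})$.

There are at most $e^{kN[\mathbb ES(M_a)+o_\epsilon(1)]}$ regular tuples. By Gaussian concentration, (14) therefore follows if, under the unweighted law,
$$Y\ge\Delta(1-q_+)-\eta/4-O(\epsilon) \tag{15}$$
with probability tending to one.

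This is trivial for $\Delta=0$. Otherwise we use an iteration of Bolthausen's type [21]. Give the sites i.i.d. marks $(X_a,\sigma^1,\dots,\sigma^k)$ from the reference law. After a permutation of sites, the resulting magnetizations and spins match the given vectors within $\epsilon+o(1)$. This costs $O(\epsilon)$ in (15), uniformly over regular tuples.

Start from the iterate $m$, whose field is $z^0=\nabla H(m)$. For each replica, whose index we suppress, define
$$x^1=m+\sqrt{\tfrac{q_+-q}{1-q}}\,(\sigma-m),\qquad x^{l+1}=\tanh(X_a+\Delta\sigma+z^l-z^0).$$
By induction, $\mathbb Ex^lm=q$ and $\mathbb E(x^l)^2=q_+$, and iterates of different replicas have overlap $q$. The increments $z^l-z^0$ therefore have variance $\Delta$. They are independent of $z^0$ and independent between replicas. So for $l\ge2$ the iterates have the reference law.

The overlaps $r_l=\mathbb Ex^lx^{l+1}\in[q,q_+]$ obey $r_{l+1}=\varphi(r_l)$. Here $\varphi(r)$ is the mean product of two such hyperbolic tangents whose Gaussian arguments have covariance $\xi'(r)-a$. Its Hermite expansion shows that $\varphi$ is increasing and strictly convex. By (6), $\varphi(q_+)=q_+$ and $\varphi'(q_+)=\xi''(q_+)\Gamma'(a_+)\le1$. Thus $\varphi(r)>r$ for $r<q_+$, and $r_l\to q_+$.

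Both $H(m)/N$ and $\langle z^0,x^{l+1}-m\rangle$ tend to zero. Equation (13) therefore gives
$$H_m(x^{l+1})/N\to(1-q_+)(\xi'(r_l)-a).$$
Taking $l$ large proves (15), and hence (14).

Where $\gamma=1$ we have $\frac d{da}\mathbb ES(M_a)=-\frac12(1-\Gamma)$. Consequently
$$y+\mathbb ES(M_{a_+})-\mathbb ES(M_a)+\Omega(q_+)-\Omega(q)=\psi(a_+)-\psi(a). \tag{16}$$

This settles the paramagnetic case. Take $a=0$, $m=0$, $k=1$ and $\epsilon$ small. By (16), a regular $\sigma$ with $Y\ge y-\eta$ is $2\eta$-covered. Irregular configurations form an exponentially small fraction of the cube. With (14), the uncovered configurations thus carry an exponentially small part of $\mathbb EZ=e^{NF}$, and Markov's inequality applies.

*Step 3: a concentrated state in the exceptional set.* Let $\xi$ now be convex, and suppose that the required mass bound fails. A diagonal argument gives a deterministic sequence of couplings, along a subsequence of $N$, for which the uncovered set has mass $e^{-o(N)}$. We can require that any countable list of events whose probabilities tend to one holds eventually along this sequence. We include the estimates used below, for countable dense sets of their parameters.

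Consider all further subsequences and all subsets $B$ of the uncovered set with $\mu_g(B)=e^{-o(N)}$. Let $m$ be the mean of $\pi=\mu_g(\cdot|B)$. By another diagonal argument we can choose them so that $q=\lim\|m\|^2$ is maximal. This is a version of Subag's maximal multisamplable overlap [22].

We have $\langle\sigma,m\rangle\to q$ in $\pi$-probability, since otherwise conditioning on an upward deviation would increase $q$. After removing a vanishing part of $B$, the convergence is uniform. For each $\epsilon>0$ there is then $\delta>0$ such that, for large $N$,
$$\sup_{w\in[-1,1]^N}\pi\{\langle\sigma-m,w\rangle>\epsilon\}\le e^{-\delta N}. \tag{17}$$
Indeed, conditioning on such an event of mass $e^{-o(N)}$ would give a mean $m'$ with
$$\|m'\|^2=\|m\|^2+\|m'-m\|^2+o(1)\ge q+\epsilon^2-o(1).$$
So two samples from $\pi$ have overlap within $2\epsilon$ of $q$, except with probability $2e^{-\delta N}$.

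We show next that $a=\xi'(q)$ is at least $a_1$. Add $\sqrt\lambda H'$ to the Hamiltonian, where $H'$ is independent and has mixture $t^p$ with $p$ even. The $\lambda$-derivative of $N^{-1}\mathbb E\ln\pi(e^{\sqrt\lambda H'})$ is $\frac12(1-\mathbb ER^p)$, where $R$ is the overlap of two tilted samples. With overwhelming probability $\max|H'|\le2N$. For $8\sqrt\lambda<\delta$ the overlap therefore remains concentrated, and
$$F(\xi+\lambda t^p)\ge F+\tfrac\lambda2\big(1-(q+2\epsilon)^p\big).$$
The right derivative of the left side at $\lambda=0$ is $\frac12(1-\int t^p\,d\gamma)$. This follows from the derivative formula of [23] and the continuity of the unique minimizer. Letting $\lambda\to0$, $\epsilon\to0$ and $p\to\infty$ gives $q\ge t(a_1)$.

By (17), $\pi^{\otimes n}(B_n(m,\epsilon))\to1$. The upper bound in (12), with $\zeta\equiv1$, therefore yields
$$\liminf T(m)\ge F. \tag{18}$$

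*Step 4: the law of $m$.* For continuous $\phi$ and bounded nondecreasing $\zeta\ge0$, Guerra's bound at zero temperature reads
$$N^{-1}\mathbb E\max_{x\in[-1,1]^N,\ \|x\|^2=q}\Big[\mathcal H(x)+\sum_i\phi(x_i)\Big]\le v(0,h)-\tfrac12\int_0^a\zeta t .$$
Here $v$ solves (1) on $[0,a]$ with coefficient $\zeta$ and $v(a,y)=\max_{|x|\le1}[xy+\phi(x)]$; compare [24]. It is the Gaussian comparison used above, now between $H(x)+\sqrt N\,y_\alpha(a)$ and $\sum_ix_iz_{i,\alpha}(a)$, with a maximum over $x$. Exponents above one are allowed by rescaling. By concentration and continuity in $q$, the bound holds asymptotically along our sequence.

Take $\phi=S+\lambda f$ with $f$ smooth, and $\zeta=(1+\lambda')\gamma$. Then $v(a,y)=\ln2\cosh y+\lambda f(\tanh y)+o(\lambda)$, uniformly in $y$. Since $a\ge a_1$, formula (4) gives
$$\limsup\Big[T(m)+\frac\lambda N\sum_if(m_i)\Big]\le F+\lambda\,\mathbb Ef(M_a)+\lambda'(\psi(a)-F)+o(|\lambda|+|\lambda'|).$$
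We compare this with (18), for both signs of $\lambda$ and $\lambda'$. It follows that $T(m)\to F$, that the empirical law of $m$ tends to the law of $M_a$, and that $\psi(a)=F$. In particular $D(a)=0$. Also $a\le a_+$, because $a_+$ is the largest maximizer on $[a_-,A]$.

*Step 5: the contradiction.* Take $k$ large and $\epsilon=k^{-2}$. Round $m$ to a grid of mesh $\epsilon/4$, which has $e^{O(N\ln k)}$ points. By continuity, we may replace $a$ by a nearby member of a fixed countable dense set of zeros of $D$ in $[a_1,a_+]$. Markov's inequality and a union bound over the grid show that the sum in (14) obeys the same bound along our sequence, with $c_2/2$ in place of $c_2$.

Apply (17) successively to $k$ samples from $\pi$. It shows that they form a regular tuple with probability tending to one. The mean of a regular tuple is within $O(k^{-1/2})$ of $m$, so terms linear in $\sigma^j-m$ are negligible on average. Using $Z\mu_g(B)=e^{NF+o(N)}$ and $T(m)\to F$, we find
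$$\sum_{\text{regular tuples in }B^k}e^{\sum_jH_m(\sigma^j)}\ge e^{kN[\mathbb ES(M_a)+\Omega(q)-o_k(1)]}.$$

For large $k$, some regular tuple in $B^k$ must therefore have $Y\ge y-\eta$. The mean of its maximizers $x^j$ is also within $O(k^{-1/2})$ of $m$. By (16),
$$\frac1k\sum_jT(x^j)\ge F+\psi(a_+)-\psi(a)-\eta-o_k(1)\ge\psi(a_+)-2\eta .$$
Hence one of the $\sigma^j\in B$ is $2\eta$-covered. This contradiction proves (8). ∎

It remains to treat the stable side. We combine incremental message passing [7,25] with the Gaussian observation process used for sampling in [9].

*Proof of Theorem 2.* Put $q(a)=\min(\Gamma(a),t(a))$ and $\tau(a)=a-\xi'(q(a))$. By the Lemma and the hypothesis, both are nondecreasing, and $\tau=0$ on $[0,a_1]$. For $b\ge A$, Itô's formula gives
$$\mathbb E[(h+W_b)M_b+S(M_b)]=F+\tfrac12\int_0^b(t-q).$$
Consequently
$$\mathbb E[(h+W_b)M_b+S(M_b)]-\tfrac12\int_0^b(1-q)\,d\tau=F-\Omega(\Gamma(b)). \tag{19}$$
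This tends to $F$ as $b\to\infty$. Fix a large $b$.

Replace $q$ by $(q-\theta)_+$ with $\theta$ small, and redefine $\tau$ accordingly. It remains nondecreasing because $\xi'$ is convex, and the left side of (19) changes by $O(\theta)$. Choose a fine grid $0=b_0<\dots<b_n=b$, and write $q_j=q(b_j)$ and $\tau_j=\tau(b_j)$. Approximate $M_b$ in $L^2$ by a Lipschitz function $x\in[-1,1]$ of the grid increments of $W$. Let $x_j$ be its conditional mean given the first $j$ increments. For a good enough approximation, $r_j=\mathbb Ex_j^2\ge q_{j+1}$.

Join the values $f(0)=0$ and $f(r_j)=x_j$ by linear interpolation plus independent Brownian bridges. Then $\mathbb Ef(r)f(r')=\min(r,r')$, and $f(q_j)$ involves only the first $j-1$ increments of $W$.

Use the $f(q_j)$ as successive iterates, with fields $z^j$, and substitute $z^j+B_{\tau_j}$ for $W_{b_j}$. The bridges and the independent Brownian motion $B$ serve as marks. By induction, state evolution gives $\mathbb Ez^jz^l=\xi'(\min(q_j,q_l))$, so the substitution preserves the law of $W$. By (13), $H(x)/N\to\mathbb Exz^n$.

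Draw independent spins with means $x$, and let $\nu_g$ be their law averaged over the marks. The conditional mean of $H(\sigma)$ differs from $H(x)$ only through couplings with repeated indices, and hence by $o(N)$.

Put $\delta_j=\tau_j-\tau_{j-1}$ and $y_j=\delta_jx_{j-1}+B_{\tau_j}-B_{\tau_{j-1}}$. Given $g$ and the bridges, the $y_j$ successively determine the increments of $B$. We compare the law of $(y,\sigma)$ with the law in which $\sigma\sim\mu_g$ and the $y_j$ are independent Gaussian vectors with mean $\delta_j\sigma$ and variance $\delta_j$. Marginalization decreases relative entropy, so
$$\frac1N\mathbb E\,\mathrm{KL}(\nu_g|\mu_g)\le\frac1N\mathbb E\Big[\ln Z-\mathcal H(\sigma)-\sum_iS(x_i)\Big]-\mathbb E\langle x,B_{\tau_n}\rangle+\tfrac12\sum_j\delta_j\,\mathbb E\|\sigma-x_{j-1}\|^2 ,$$
where the sum over $i$ runs over the coordinates of $x$. The last expectations tend to $1-r_{j-1}\le1-q_j$. By (19), the right side can be made arbitrarily small.

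Project $g$ onto the convex set on which the standard tensor-norm bounds hold, and project the iterates onto $\{\|x\|\le2\}$. With probability tending to one this changes nothing, and it makes $x$ Lipschitz in $g$, uniformly in $N$. Thus $\mathbb E\|x(g)-x(g_s)\|^2=O(s)$. Drawing the spins with common uniform variables gives $\mathbb E\,d=O(s^{1/4})$.

For the zero-field SK model, $\xi(t)=\beta^2t^2/2$, the support of the Parisi measure is $[0,a_1]$ [26], and $\beta^2\Gamma'(a_1)\le1$ [17]. Both hypotheses follow if $\Gamma'$ is nonincreasing on $[a_1,\infty)$.

For a nondecreasing step function $\gamma$, the law of $X_a$ divided by $e^{\gamma u}$ arises from a point mass at $0$ by Gaussian convolutions and multiplications by negative powers of $e^u$. It is therefore even and unimodal. Passing to the limit, the same holds for the measure $w$ obtained by dividing the law of $X_{a_1}$ by $\cosh x$. Now
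$$\Gamma'(a_1+v)=e^{-v/2}\,\mathbb E\,(w*\cosh^{-3})(W_v).$$
The convolution is even and unimodal, so this expression decreases in $v$. ∎

In summary, when the monotonicity constraint changes the value of the Parisi functional, the instability of the Gibbs state cannot be removed at a small cost in free energy. We proved this for convex mixtures at all temperatures and fields, and for all mixtures in the zero-field paramagnetic phase. When the constraint is inactive, the Parisi solution obeys the continuous stationarity equations of [6]. Under the further condition of Theorem 2 it then admits stable approximations. We have not removed that condition, nor the convexity assumption outside the paramagnetic phase. We have also not determined whether the least relative entropy per spin of a stable state equals $F-F_*$.

---

[1] D. Sherrington and S. Kirkpatrick, Phys. Rev. Lett. **35**, 1792 (1975).

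[2] G. Parisi, J. Phys. A **13**, L115 and 1101 (1980).

[3] F. Guerra, Commun. Math. Phys. **233**, 1 (2003).

[4] M. Talagrand, Ann. Math. **163**, 221 (2006).

[5] D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013).

[6] V. Janiš, *The Parisi formula completed*, arXiv:0711.1648.

[7] A. El Alaoui, A. Montanari, and M. Sellke, Ann. Probab. **49**, 2922 (2021); arXiv:2001.00904.

[8] B. Huang and M. Sellke, *Tight Lipschitz hardness for optimizing mean field spin glasses*, arXiv:2110.07847.

[9] A. El Alaoui, A. Montanari, and M. Sellke, *Sampling from mean-field Gibbs measures via diffusion processes*, arXiv:2310.08912.

[10] A. El Alaoui, A. Montanari, and M. Sellke, *Shattering in pure spherical spin glasses*, arXiv:2307.04659.

[11] D. Gamarnik, A. Jagannath, and E. C. Kızıldağ, *Shattering in the Ising pure p-spin model*, arXiv:2307.07461.

[12] A. El Alaoui, *Near-optimal shattering in the Ising pure p-spin and rarity of solutions returned by stable algorithms*, preprint (2024).

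[13] L. Zhou, N. Shutty, M. Sellke, and S. P. Jordan, *Gibbs sampling in the shattered phase by decoded quantum interferometry*, arXiv:2609.40345.

[14] S. Franz and G. Parisi, J. Phys. I France **5**, 1401 (1995).

[15] A. Auffinger, A. El Alaoui, and M. Sellke, *On the discontinuous breaking of replica symmetry and shattering in mean-field spin glasses*, arXiv:2506.02238.

[16] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015).

[17] A. Jagannath and I. Tobasco, Probab. Theory Relat. Fields **167**, 615 (2017); W.-K. Chen, Ann. Probab. **45**, 3929 (2017).

[18] D. Gamarnik and M. Sudan, Ann. Probab. **45**, 2353 (2017).

[19] B. Huang and M. Sellke, *Strong low degree hardness for stable local optima in spin glasses*, arXiv:2501.06427.

[20] W.-K. Chen, D. Panchenko, and E. Subag, *The generalized TAP free energy*, Commun. Pure Appl. Math. **76**, 1329 (2023).

[21] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

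[22] E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576.

[23] D. Panchenko, Electron. Commun. Probab. **13**, 241 (2008).

[24] W.-K. Chen and D. Panchenko, Commun. Math. Phys. **362**, 219 (2018).

[25] A. Montanari, *Optimization of the Sherrington–Kirkpatrick Hamiltonian*, arXiv:1812.10897.

[26] P. Lopatto, *Full replica symmetry breaking in the Sherrington–Kirkpatrick model*, arXiv:2607.11756.
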